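# A second-moment proof of the oracle property in sparse vector autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu (2020) stated the oracle property of nonconcave penalized least squares for high dimensional Gaussian vector autoregressions. This note gives a short, self-contained proof. The key observation is that the minimum signal condition, together with Parseval's identity, limits the number of active coefficients in each equation. One variance calculation then controls the Gram matrix, the remainder of the linear expansion, and the conditional variance of the score. No covering argument, Hanson–Wright inequality or martingale central limit theorem is invoked. The proof covers the full class of penalties and the full range of dimension, sparsity and dependence. It makes explicit a convention on units, without which the statement is shown to be false.

**MSC 2010 subject classifications:** Primary 62M10, 62J07; secondary 62F12.

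**Keywords and phrases:** Oracle property, nonconcave penalty, vector autoregression, spectral density.

## 1. Introduction

A sparse coefficient vector with $s$ nonzero entries is commonly estimated from $N$ observations by minimizing

$$Q(\theta)=\frac1{2N}\|Y-Z\theta\|^2+\sum_{j=1}^q p_\lambda(|\theta_j|),\qquad \theta\in\mathbb R^q. \tag{1.1}$$

Penalties such as SCAD [6] and MCP [18] are designed to have the *oracle property*: a local minimizer of $Q$ has the correct support, and it has the same limiting law as least squares on that support. For independent data with growing dimension, this is due to Fan and Peng [8] and Fan and Lv [7].

In a vector autoregression (VAR), the design is random and depends on past errors. Basu and Michailidis [1] obtained deviation bounds for it in terms of the spectral density, and Kock and Callot [12] treated the Lasso and adaptive Lasso. Nonconcave penalties for time series are studied under other assumptions in [14, 15] and, for cointegrated regressors, in [5]. If the penalty is flat at the signal, one can check directly that the oracle least squares estimator is a local minimizer [5, 9, 11]. That shortcut does not cover general penalties, and it leaves the limiting law to be proved.

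The closest work is Zhu [19], which combines the conditions of [7] with the spectral measures of [1]. Its main result, Theorem 3, asserts the oracle property of the estimator constructed in its Theorem 2. The argument uses nets on the sphere, concentration inequalities from [1], and a martingale central limit theorem. The present note reproves that result, with three differences.

(a) Let $k$ be the largest number of active coefficients in one equation. The hypotheses force $ks/N\to0$, with the appropriate dependence factor. Markov's inequality therefore suffices for the Gram matrix on the support.

(b) The same variance bound handles the remainder in the normal approximation. Appendix B.3 of [19] only compares this remainder with the whole estimation error. Even under bounded dependence, that gives $o_p(\sqrt s)$ where $o_p(1)$ is needed. The argument below closes this gap without further restricting $s$.

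(c) The irrepresentable-type Condition (C3) of [19] is not needed.

Two points in the printed statement require care. Its conditions are not invariant under a change of units, so a normalization is needed. Also, its error bound must be read as an $O_p$ bound, as it is in the original proof. Section 4 shows that neither point can be avoided.

Several ingredients are standard. Solving on the true support and then checking the other coordinates follows [7, 13, 17]. The basic inequality is that of Lasso theory [4]. Second-moment bounds on a Hessian appear in [8], and the exponential martingale and its stopping are classical [2, 10]. The contribution here is observation (a) and its use in (b).

Section 2 sets up the model, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2. Nonconcave penalization in vector autoregression

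### 2.1. Model and notations

Let $X_t\in\mathbb R^p$ be the stationary solution of

$$X_t=A_1X_{t-1}+\cdots+A_dX_{t-d}+\mathcal E_t,$$

where the $\mathcal E_t$ are independent $N(0,\Sigma_e)$ and $\Sigma_e$ is positive definite. The model is stable, meaning that $\mathcal A(z)=I_p-\sum_jA_jz^j$ is invertible for $|z|\le1$. Hence $x_t=(X_{t-1}^\top,\dots,X_{t-d}^\top)^\top$ is a function of the innovations before time $t$. All model parameters may vary with $N$.

Let $\mathcal X$ and $\mathcal Y$ have rows $x_t^\top$ and $X_t^\top$ for $t=1,\dots,N$. In (1.1), take $Y=\mathrm{vec}(\mathcal Y)$, $Z=I_p\otimes\mathcal X$, $q=dp^2$ and $\lambda=\lambda_N$. The true parameter $\beta=\mathrm{vec}\{(A_1,\dots,A_d)^\top\}$ consists of $p$ blocks, one for each equation. Its support is $\mathcal S$, with $s=|\mathcal S|\ge1$, and $k$ is the largest number of elements of $\mathcal S$ in a block. Put

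$$d_N=\tfrac12\min_{j\in\mathcal S}|\beta_j|,\qquad b_N=p_\lambda'(d_N).$$

With $\Gamma_0=\mathrm{cov}(x_t)$ and $\widehat\Gamma_0=\mathcal X^\top\mathcal X/N$, define

$$\Gamma=I_p\otimes\Gamma_0,\quad \widehat\Gamma=I_p\otimes\widehat\Gamma_0,\quad D=\widehat\Gamma-\Gamma,\quad \Omega=\Sigma_e\otimes\Gamma_0,\quad W=\frac1N\sum_{t=1}^N\mathcal E_t\otimes x_t .$$

The summands of $W$ are martingale differences, so $E(WW^\top)=\Omega/N$. Up to a term free of $\theta$,

$$Q(\theta)=\tfrac12(\theta-\beta)^\top\widehat\Gamma(\theta-\beta)-W^\top(\theta-\beta)+\sum_jp_\lambda(|\theta_j|). \tag{2.1}$$

In [19] the loss also appears with the factor $1/N$. This amounts to halving the penalty and affects none of the conditions below.

**Notation.** We write $v_{\mathcal S}$ for a subvector and $H^{(\mathcal S)}$ for a principal submatrix. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, $e_j$ a coordinate vector, and $\preceq$ the semidefinite order. For sequences, $u\lesssim v$ means $u=O(v)$, and $u\ll v$ means $u=o(v)$.

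### 2.2. Measure of stability

Let $\underline\sigma$ and $\bar\sigma$ be the smallest and largest eigenvalues of $\Sigma_e$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\mathcal A(z)\mathcal A(z)^*$ over $|z|=1$. For a constant $c_0>0$, set

$$m=\frac{\underline\sigma}{\mu_{\max}},\quad M=\frac{\bar\sigma}{\mu_{\min}},\quad \omega=\frac mM,\quad \mathbb Q=c_0(\bar\sigma+M+M\mu_{\max}),\quad \alpha_\lambda=\frac{\mathbb Q\bar\sigma}{m}.$$

In the notation of [19], $M=c_{1\lambda}^{-1}$ and $m=c_{2\lambda}^{-1}$.

The spectral density $f_X$ is given by $2\pi f_X(\phi)=\mathcal A(e^{-i\phi})^{-1}\Sigma_e\{\mathcal A(e^{-i\phi})^{-1}\}^*$ [3]. This matrix has its eigenvalues in $[m,M]$. For a finite sum, with $u(\phi)=\sum_tu_te^{-it\phi}$, Parseval's identity gives

$$m\sum_t\|u_t\|^2\le \mathrm{var}\Big(\sum_tu_t^\top X_t\Big)=\int_{-\pi}^\pi u^*f_Xu\,d\phi\le M\sum_t\|u_t\|^2 .$$

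Thus, as in [1],

$$mI\preceq\Gamma\preceq MI,\qquad \mathrm{cov}(\mathcal Xe_i)\preceq MI_N\quad(1\le i\le dp). \tag{2.2}$$

Now apply Parseval's identity to $\mathcal A$ itself:

$$I_p+\sum_jA_jA_j^\top=\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal A(e^{i\phi})\mathcal A(e^{i\phi})^*\,d\phi\preceq\mu_{\max}I_p .$$

The diagonal entry for an equation with $k$ active coefficients yields the key inequality

$$1+4kd_N^2\le\mu_{\max}. \tag{2.3}$$

In particular $\mu_{\max}\ge1$. Using also $\Sigma_e\preceq\mathrm{cov}(X_t)$ and the definition of $\Omega$, we have

$$m\le\underline\sigma\le\bar\sigma\le M,\qquad \underline\sigma\,\Gamma\preceq\Omega\preceq\bar\sigma\,\Gamma. \tag{2.4}$$

## 3. Theoretical properties

### 3.1. Local optimality

The penalty satisfies the following part of Condition (C2) of [19].

**(H1)** The function $\rho_\lambda=p_\lambda/\lambda$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$. The slope $\rho_\lambda'(0+)$ is positive and free of $\lambda$.

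Consider the box $\mathcal N=\{\theta:\theta_{\mathcal S^c}=0,\ \|\theta-\beta\|_\infty\le d_N\}$. The local concavity of the penalty on it is

$$\kappa_0=\sup_{\theta\in\mathcal N}\ \max_{j\in\mathcal S}\ \lim_{\epsilon\downarrow0}\ \sup_{|\theta_j|-\epsilon<t_1<t_2<|\theta_j|+\epsilon}\frac{\rho_\lambda'(t_1)-\rho_\lambda'(t_2)}{t_2-t_1}.$$

Let $\widehat\beta$ minimize $Q$ over the compact set $\mathcal N$, with ties broken lexicographically. By construction, its support is exactly $\mathcal S$. Write

$$\Delta=\widehat\beta-\beta,\qquad g=\widehat\Gamma\Delta-W,\qquad R=\|(\Gamma^{(\mathcal S)})^{-1/2}W_{\mathcal S}\|+b_N\sqrt{s/m}.$$

Here $g$ is the gradient of the loss at $\widehat\beta$. The first proposition is deterministic.

**Proposition 1.** *Assume (H1), $\lambda\kappa_0<m/4$ and $\widehat\Gamma^{(\mathcal S)}\succeq\Gamma^{(\mathcal S)}/2$.*

*(a) $Q$ is strictly convex on $\mathcal N$, $\|\Delta\|\le4R/\sqrt m$, and $\Delta^\top\widehat\Gamma\Delta\le8R^2$.*

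*(b) If also $\|\Delta\|<d_N$ and $\|g\|_\infty<p_\lambda'(0+)$, then $\widehat\beta$ is a strict local minimizer of $Q$ on $\mathbb R^q$, and $\|g_{\mathcal S}\|_\infty\le b_N$.*

Appendix A.1 contains the proof.

### 3.2. Deviation bounds

The next inequality is the only information needed about $D$.

**Proposition 2.** *For every nonrandom $a\in\mathbb R^q$,*

$$E\|(Da)_{\mathcal S}\|^2\le\frac{2kM}{N}\,a^\top\Gamma a. \tag{3.1}$$

The increments of $W$ are conditionally Gaussian, so a single identity gives both its tails and its limiting law.

**Proposition 3.** *For nonrandom $a\in\mathbb R^q$, let $V(a)=a^\top(\Sigma_e\otimes\widehat\Gamma_0)a$.*

*(a) If $\log q=o(N)$, then with probability tending to one*

$$\max_j\widehat\Gamma_{jj}\le4M,\qquad \|W\|_\infty\le M\sqrt{8\log(qN)/N}.$$

*(b) If $a=a_N$ and $V(a)\to_pv$ for a constant $v\ge0$, then $\sqrt Na^\top W\to_dN(0,v)$.*

These are proved in Appendices A.2 and A.3.

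### 3.3. Oracle property

The remaining conditions are as follows.

**(H2)** (Concavity) $\lambda\kappa_0=o(m)$.

**(H3)** (Dimension and signal) For some $\alpha\in[0,1/2)$, $\log q=O(N^\alpha)$ and

$$d_N\gg\lambda\gg\alpha_\lambda\max\big\{M\sqrt{s/N},\ N^{(\alpha-1)/2}\sqrt{\log N}\big\}.$$

**(H4)** (Slope) $b_N=O(\alpha_\lambda\sqrt{m/N})$ and $b_N=o(md_N/\sqrt s)$.

All of these follow from the hypotheses of Theorem 2 of [19], and hence from those of its Theorem 3. The bound on $\log q$ is assumed there. The second half of (H4) follows from its Condition (C4), recalled in (4.2) below. The rest is its Condition (C6).

We fix the units of measurement by the convention

**(U)** $\underline\sigma\lesssim1\lesssim\bar\sigma$.

This holds as soon as one series has innovation variance bounded away from zero and infinity. It permits $\underline\sigma\to0$, $\bar\sigma\to\infty$ and $\omega\to0$. It is not stated in [19], but neither half can be deleted (Example 2).

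**Theorem 1** (Existence). *Assume (H1)–(H4) and (U). With probability tending to one, $\widehat\beta$ is a strict local minimizer of $Q$ on $\mathbb R^q$, and it is the only local minimizer in $\mathcal N$. Moreover,*

$$\|\widehat\beta-\beta\|=O_p\Big(\sqrt{\frac{\bar\sigma s}{mN}}+\frac{b_N\sqrt s}{m}\Big). \tag{3.2}$$

The proof is in Appendix B.1. Since $M\gtrsim1$, (H3) gives $d_N\gg\alpha_\lambda\sqrt{s/N}$. Any local minimizer supported on $\mathcal S$ with error $O_p(\alpha_\lambda\sqrt{s/N})$ therefore equals $\widehat\beta$ with probability tending to one. So $\widehat\beta$ is the estimator of [19], and the next result is Theorem 3 of that paper.

**Theorem 2** (Oracle Property). *Assume in addition that*

$$b_N=o\big(m\underline\sigma/\sqrt{sN}\big). \tag{3.3}$$

*Then the strict local minimizer $\widehat\beta$ has the following properties.*

*(a) (Sparsity and rate) $\widehat\beta_{\mathcal S^c}=0$ and $\|\widehat\beta-\beta\|=O_p\big(\sqrt{\bar\sigma s/(mN)}\big)=O_p(\alpha_\lambda\sqrt{s/N})$.*

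*(b) (Asymptotic normality) Let $\ell$ be fixed, and let $J_N\in\mathbb R^{\ell\times s}$ be nonrandom with $J_NJ_N^\top\to G$. Then*

$$\sqrt N\,J_N\Sigma_{\mathcal S}^{-1/2}(\widehat\beta_{\mathcal S}-\beta_{\mathcal S})\to_dN(0,G),\qquad \Sigma_{\mathcal S}=(\Gamma^{(\mathcal S)})^{-1}\Omega^{(\mathcal S)}(\Gamma^{(\mathcal S)})^{-1}.$$

The proof is in Appendix B.2.

**Remark 1.** There is also a version with no normalization. Conditions (H3), (H4), (U) and (3.3) may be replaced by $\log q=o(N)$, (B.1) and (B.2), which are invariant under $X_t\mapsto cX_t$, $p_\lambda\mapsto c^2p_\lambda$. The same proof gives every conclusion except the comparison with $\alpha_\lambda$.

## 4. Examples

This section concerns the scope of the statements and is not used in the proofs. With $\bar\gamma=\max_{i\notin\mathcal S,j\in\mathcal S}|\Gamma_{ij}|$, Conditions (C3) and (C4) of [19] read

$$2m^{-1}\sqrt s\,\{\bar\gamma+\max(\bar\gamma,MN^{-\delta})\}\le\min\{Cp_\lambda'(0+)/b_N,\ O(N^\alpha)\}, \tag{4.1}$$

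$$d_N\ge\mathbb QN^{-\gamma}\log N,\quad \lambda\gg\mathbb QN^{\alpha-1/2}\log N,\quad b_N=o(m\mathbb Qs^{-1/2}N^{-\gamma}\log N), \tag{4.2}$$

where $0<C<1$, $0<\delta<1/2-\alpha$ and $0<\gamma\le1/2$.

**Example 1** (Large supports). Take $d=1$, $A_1=I_p/2$, $\Sigma_e=I_p$ and $p=s=\lfloor N^{0.9}\rfloor$. Use the MCP $p_\lambda'(t)=(\lambda-t/2)_+$ with $\lambda=N^{-0.01}$. The hypotheses of [19, Theorem 3] hold with $\alpha=\gamma=0.1$ and $\delta=0.39$. A proof of the full theorem therefore cannot assume $s^2=o(N)$.

**Example 2** (Units and error bounds). Take $d=1$, $A_1=\mathrm{diag}(1/2,0)$ and $\Sigma_e=\mathrm{diag}(\tau,\tau')$, where $\tau$ and $\tau'$ are powers of $\log N$. Let $\lambda^2=N^{-1/2}\log N$. Use either the MCP above or the modified penalty

$$p_\lambda'(t)=\max\{\lambda-t/2,\ \min(\lambda,\lambda^2)\}.$$

For large $N$, these have $b_N=0$ and $b_N=\lambda^2$ respectively. Also $\bar\gamma=\kappa_0=0$, $m\asymp\underline\sigma$ and $\alpha_\lambda\asymp\bar\sigma^2/\underline\sigma$.

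In each case below, substitution verifies the hypotheses of [19, Theorem 2] with $\alpha=\gamma=\delta=1/8$. Cases (i)–(iii) also satisfy (3.3). With probability tending to one, any consistent local minimizer supported on $\mathcal S=\{1\}$ satisfies

$$\sqrt N\Delta_1=\sqrt N(W_1-b_N)/\widehat\Gamma_{11}.$$

Propositions 2 and 3 give $\widehat\Gamma_{11}/\tau\to_p4/3$ and $\sqrt NW_1/\widehat\Gamma_{11}\to_dN(0,3/4)$.

(i) *MCP, $\tau=\tau'=1$.* The limit is a nondegenerate normal, so $P(\|\Delta\|\le\alpha_\lambda\sqrt{s/N})\not\to1$. The error bound must be read as an $O_p$ bound.

(ii) *MCP, $\tau=\tau'=1/\log N$.* Here $\alpha_\lambda\to0$, so no such minimizer has error $O_p(\alpha_\lambda\sqrt{s/N})$. Thus $\bar\sigma\gtrsim1$ cannot be deleted.

(iii) *Modified penalty, $\tau=\tau'=\log N$.* Now $\sqrt N\Delta_1\to_dN(-3/4,3/4)$, which is not centered. Thus $\underline\sigma\lesssim1$ cannot be deleted.

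(iv) *Modified penalty, $\tau=(\log N)^{-2}$, $\tau'=1$.* Here $\sqrt N|\Delta_1|$ has order $(\log N)^3\gg\alpha_\lambda$. So the rate in [19, Theorem 2] can fail when $m\to0$ and (3.3) is not assumed. If $m\gtrsim1$, that rate follows from (3.2) and (H4).

**Example 3** (The weak oracle statement). Theorem 1 of [19] is a separate claim, not used in its Theorem 3. As printed, it fails for the $L_1$ penalty, which its conditions admit.

Take $d=1$ and $p=402$. Let $\Sigma_e$ have unit diagonal, and set $(A_1)_{1j}=(\Sigma_e)_{2j}=(\Sigma_e)_{j2}=1/200$ for $j\ge3$. All other entries are zero. Then $s=400$, $\bar\gamma=1/200$ and $m\ge0.9/1.21$, so the left side of (4.1) is eventually below $0.54$. All hypotheses of that claim hold with $\lambda=N^{-1/4}$ and $\alpha=\gamma=\delta=1/8$.

Since $\Gamma^{(\mathcal S)}=I$ and $W=o_p(\lambda)$, a consistent local minimizer supported on $\mathcal S$ would have $\Delta_j=-\lambda+o_p(\lambda)$ for $j\in\mathcal S$. Then $g_2=-2\lambda+o_p(\lambda)$, contradicting the necessary condition $|g_2|\le\lambda$.

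## 5. Conclusion

The spectral measure $\mu_{\max}$ limits how many large coefficients one equation can contain. Under the minimum signal condition, the Gram matrix on the support thus splits into blocks small enough to be controlled by second moments. Exponential bounds are needed only for maxima over all $q$ coordinates. A natural next step is to extend Propositions 2 and 3, the only places where Gaussianity is used, to other innovation laws.

## Appendix A: Proof of the propositions

### A.1. Proof of Proposition 1

(a) Since $\lambda\kappa_0<m/4$, the function $p_\lambda(|t|)+mt^2/8$ is locally convex, hence convex, on $[\beta_j-d_N,\beta_j+d_N]$ for each $j\in\mathcal S$. As $\widehat\Gamma^{(\mathcal S)}\succeq(m/2)I$, the function $Q$ is strictly convex on $\mathcal N$.

On these intervals $|t|\ge d_N$, so $p_\lambda(|t|)$ is $b_N$-Lipschitz. Therefore $Q(\widehat\beta)\le Q(\beta)$, (2.1) and Cauchy–Schwarz give

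$$\tfrac14\Delta^\top\Gamma\Delta\le\tfrac12\Delta^\top\widehat\Gamma\Delta\le W^\top\Delta+b_N\sqrt s\,\|\Delta\|\le R\,(\Delta^\top\Gamma\Delta)^{1/2}.$$

Hence $(\Delta^\top\Gamma\Delta)^{1/2}\le4R$, and both bounds follow.

(b) The point $\widehat\beta$ lies in the relative interior of $\mathcal N$, so $|g_j|=p_\lambda'(|\widehat\beta_j|)\le b_N$ for $j\in\mathcal S$.

Since $\|g\|_\infty<p_\lambda'(0+)$, continuity gives a cube centered at $\widehat\beta$ on which $Q(\theta)$ strictly decreases as any $\theta_j$ with $j\notin\mathcal S$ moves toward zero. Let $\theta^0$ be $\theta$ with all these coordinates set to zero. For a small enough cube $\theta^0\in\mathcal N$, and so $Q(\theta)\ge Q(\theta^0)\ge Q(\widehat\beta)$. The first inequality is strict unless $\theta=\theta^0$. By (a), the second is strict unless $\theta^0=\widehat\beta$. □

### A.2. Proof of Proposition 2

Let $a_1,\dots,a_p$ be the blocks of $a$. Entry $i$ of block $j$ of $NDa$ is $(\mathcal Xe_i)^\top\mathcal Xa_j$ minus its mean. By joint normality, we may write $\mathcal Xe_i=U_1\zeta$ and $\mathcal Xa_j=U_2\zeta$, where $\zeta$ is a standard normal vector. Then $\|U_1\|^2\le M$ by (2.2), and $\|U_2\|_F^2=E\|\mathcal Xa_j\|^2=Na_j^\top\Gamma_0a_j$. With $K=U_1^\top U_2$,

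$$\mathrm{var}(\zeta^\top K\zeta)=\mathrm{tr}(KK^\top)+\mathrm{tr}(K^2)\le2\|K\|_F^2\le2MN\,a_j^\top\Gamma_0a_j .$$

Sum over the at most $k$ active indices $i$ in block $j$, then over $j$, and divide by $N^2$. □

### A.3. Proof of Proposition 3

Write $a=\mathrm{vec}(H)$ with $H\in\mathbb R^{dp\times p}$, and put $h_t=N^{-1/2}H^\top x_t$. Then

$$L:=\sqrt Na^\top W=\sum_th_t^\top\mathcal E_t,\qquad V:=V(a)=\sum_th_t^\top\Sigma_eh_t .$$

Fix $c>0$, and replace $h_t$ by zero whenever $\sum_{r\le t}h_r^\top\Sigma_eh_r>c$. The resulting sums $L'$ and $V'$ satisfy $V'\le c$, and they equal $L$ and $V$ on $\{V\le c\}$. Each modified $h_t$ is determined by the innovations before time $t$. Integrating out $\mathcal E_N,\dots,\mathcal E_1$ in turn gives

$$E\exp(zL'-z^2V'/2)=1\qquad(z\in\mathbb C). \tag{A.1}$$

For complex $z$, integrability follows from the real case and $V'\le c$.

(a) By (2.2), $\|\mathcal Xe_i\|^2$ is stochastically dominated by $M\chi_N^2$. Also

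$$P(\chi^2_N>4N)\le e^{-N}Ee^{\chi_N^2/4}=e^{-N}2^{N/2}\le e^{-N/2}.$$

Hence $\max_j\widehat\Gamma_{jj}\le4M$ except with probability at most $qe^{-N/2}\to0$. On this event, $V(e_j)\le4M\bar\sigma\le4M^2$ for every $j$.

Markov's inequality and (A.1) with $z=\pm y/c$ give $P(|L|>y,\ V\le c)\le2e^{-y^2/(2c)}$ for $y>0$. Take $a=e_j$, $c=4M^2$ and $y^2=8M^2\log(qN)$. These probabilities sum over $j$ to at most $2/N$.

(b) Take $c=v+1$, so that $P(L=L')\to1$ and $V'\to_pv$. For real $u$, (A.1) with $z=iu$ gives

$$\big|e^{u^2v/2}Ee^{iuL'}-1\big|\le E\big|e^{u^2v/2}-e^{u^2V'/2}\big|\to0$$

by bounded convergence. Thus $Ee^{iuL}\to e^{-u^2v/2}$. □

## Appendix B: Proof of the main results

### B.1. Proof of Theorem 1

**Step 1: Orders of magnitude.** Put $r_N=\sqrt{\bar\sigma s/N}+b_N\sqrt{s/m}$. We claim that

$$ks\ll N\omega^2,\qquad r_N/\sqrt m\ll d_N,\qquad \sqrt M\,r_N+M\sqrt{\log(qN)/N}\ll p_\lambda'(0+). \tag{B.1}$$

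By (2.4) and (U), we have $M\gtrsim1$ and

$$\alpha_\lambda\ge c_0\mu_{\max}M\bar\sigma/m\gtrsim\max\{\mu_{\max}/\omega,\ M\}.$$

So (H3) gives $\mu_{\max}\omega^{-1}\sqrt{s/N}\ll d_N$. Square this, multiply by $k$, and use $kd_N^2\le\mu_{\max}^2$ from (2.3). This proves the first claim.

The same lower bound on $d_N$ proves the second claim, using $\sqrt{\bar\sigma/m}\le1/\omega$ and the second half of (H4).

For the third, $\sqrt{\bar\sigma}\le\sqrt M\lesssim M\lesssim\alpha_\lambda$. The first half of (H4) then gives $\sqrt Mr_N\lesssim\alpha_\lambda M\sqrt{s/N}$. Also $M\sqrt{\log(qN)/N}\lesssim\alpha_\lambda N^{(\alpha-1)/2}\sqrt{\log N}$. Both are $o(\lambda)$ by (H3), and $p_\lambda'(0+)$ is a fixed positive multiple of $\lambda$.

**Step 2: Consistency.** Summing (3.1) over $a=e_j$ with $j\in\mathcal S$ gives

$$E\|D^{(\mathcal S)}\|_F^2\le2ksM^2/N=o(m^2).$$

By Markov's inequality and (2.2), $\widehat\Gamma^{(\mathcal S)}\succeq\Gamma^{(\mathcal S)}/2$ with probability tending to one. Next, (2.4) gives

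$$E\|(\Gamma^{(\mathcal S)})^{-1/2}W_{\mathcal S}\|^2=N^{-1}\mathrm{tr}\{(\Gamma^{(\mathcal S)})^{-1}\Omega^{(\mathcal S)}\}\le\bar\sigma s/N,$$

so $R=O_p(r_N)$. By (H2), Proposition 1(a) applies. It yields $\|\Delta\|=O_p(r_N/\sqrt m)$, which is (3.2). In particular $\|\Delta\|=o_p(d_N)$.

**Step 3: Local optimality.** By Cauchy–Schwarz, Propositions 1(a) and 3(a), and (B.1),

$$\|g\|_\infty\le\max_j\widehat\Gamma_{jj}^{1/2}(\Delta^\top\widehat\Gamma\Delta)^{1/2}+\|W\|_\infty=O_p\Big(\sqrt Mr_N+M\sqrt{\log(qN)/N}\Big)=o_p\big(p_\lambda'(0+)\big).$$

Proposition 1(b) therefore applies with probability tending to one. Uniqueness in $\mathcal N$ follows from strict convexity. □

### B.2. Proof of Theorem 2

Since $m\le\underline\sigma\lesssim1$, condition (3.3) implies

$$b_N\ll\sqrt{m\underline\sigma/(sN)}. \tag{B.2}$$

The first term of (3.2) therefore dominates. As $\sqrt{\bar\sigma/m}\le1/\omega\lesssim\alpha_\lambda$, this proves (a).

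For (b), fix $\eta\in\mathbb R^\ell$. Let $a\in\mathbb R^q$ vanish off $\mathcal S$, with $a_{\mathcal S}=(\Gamma^{(\mathcal S)})^{-1}\Sigma_{\mathcal S}^{-1/2}J_N^\top\eta$. Then $a^\top\Omega a=\|J_N^\top\eta\|^2\to\eta^\top G\eta$. By (2.2) and (2.4),

$$a^\top\Gamma a\lesssim1/\underline\sigma,\qquad \|a\|^2\lesssim1/(m\underline\sigma).$$

The definition of $g$ says that $\Gamma\Delta=W+g-D\Delta$. Hence

$$\sqrt N\,\eta^\top J_N\Sigma_{\mathcal S}^{-1/2}\Delta_{\mathcal S}=\sqrt Na^\top W+\sqrt Na^\top g-\sqrt Na^\top D\Delta. \tag{B.3}$$

**Step 1: The last two terms.** By Proposition 1(b) and (B.2), with probability tending to one,

$$\sqrt N|a^\top g|\le\|a\|\sqrt{sN}\,b_N=o(1).$$

By (3.1), part (a) and $\bar\sigma/\underline\sigma\le1/\omega$,

$$N|a^\top D\Delta|^2\le N\|(Da)_{\mathcal S}\|^2\|\Delta\|^2=O_p\Big(\frac{kM}{\underline\sigma}\cdot\frac{\bar\sigma s}{mN}\Big)=O_p\Big(\frac{ks}{N\omega^2}\Big)=o_p(1).$$

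**Step 2: The leading term.** Put $\tilde a=(\Sigma_e\otimes I_{dp})a$. Then $V(a)-a^\top\Omega a=a^\top D\tilde a$, and

$$\tilde a^\top\Gamma\tilde a=a^\top(\Sigma_e^2\otimes\Gamma_0)a\le\bar\sigma\,a^\top\Omega a\lesssim\bar\sigma.$$

Applying (3.1) to $\tilde a$ gives

$$E|a^\top D\tilde a|^2\le\|a\|^2E\|(D\tilde a)_{\mathcal S}\|^2\lesssim\frac{kM\bar\sigma}{Nm\underline\sigma}\le\frac{k}{N\omega^2}\to0 .$$

Thus $V(a)\to_p\eta^\top G\eta$. By Proposition 3(b), the expression in (B.3) converges in law to $N(0,\eta^\top G\eta)$. Since $\eta$ was arbitrary, the Cramér–Wold device [16] gives (b). □
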